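# Log-concavity and rapid mixing in overfitted Bayesian factor models with Wishart shrinkage

Claude

*Autonomous unpublished manuscript*

## Summary

Infinite factor models rest on the idea that redundant parameters make posterior computation easier. We prove a sharp form of this idea for the Gaussian factor model with unknown, unequal idiosyncratic variances. The prior is conjugate and order invariant, and its column precisions are the eigenvalues of a standard Wishart matrix. For every nonzero $n\times p$ data matrix, of rank $r$, the integrated likelihood of the log idiosyncratic variances is log-concave if and only if the number of factors $k\geq1$ exceeds $r$. If $k\geq r+2$ and the data are normalized, the two-block Gibbs sampler mixes in polynomially many iterations from a cold start, however the data were generated. If $k<r$, there are normalized data on which it is exponentially slow, and no randomized polynomial-time algorithm can sample the posterior in all such cases unless $\mathrm{NP}=\mathrm{RP}$. We also bound the predictive cost of the redundant factors. When $p\geq n^{3/2}$ and the true variances are bounded away from zero and infinity, a suitable choice of the Wishart degrees of freedom gives the parametric average Kullback–Leibler risk up to a logarithm, without knowledge of the true number of factors.

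*Some key words:* Computational complexity; Factor analysis; Gibbs sampling; Log-concavity; Parameter expansion; Shrinkage; Spectral gap.

## 1. Introduction

A factor model writes a covariance matrix as $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$ with $\Sigma$ diagonal. Bhattacharya & Dunson (2011), building on the parameter expansion of Ghosh & Dunson (2009), observed that inference on $\Omega$ needs neither identifiable loadings nor a fixed number of factors. They gave $\Lambda$ infinitely many, increasingly shrunk columns, and reported good mixing of a block Gibbs sampler applied to a truncation. Overfitted loading matrices have since become a standard device (Durante, 2017; Legramanti et al., 2020; Frühwirth-Schnatter et al., 2025).

Theory for Bayesian factor models has mostly concerned the concentration of the exact posterior (Pati et al., 2014; Ohn & Kim, 2022), leaving aside whether that posterior can be computed. There is reason for doubt. The likelihood can have many modes, even after rotations are removed, and finding a diagonal plus low-rank decomposition of minimal rank is NP-hard (Tunçel et al., 2023). Fast methods therefore tend to replace the posterior by a spectral approximation (Mauri & Dunson, 2026) or a convex point estimator (Li & Shkolnik, 2024). Polynomial mixing bounds for other models use joint log-concavity (Ascolani et al., 2024), which factor posteriors generally lack, or assumptions on the generating mechanism (Yang et al., 2016). We know of no earlier polynomial bound for Bayesian factor analysis with unknown diagonal $\Sigma$ that holds for arbitrary normalized data.

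In this article we show that the number of columns decides the question for a natural conjugate prior. Once there are more columns than the rank of the data, integrating out the loadings leaves a log-concave function of $\log\Sigma$. With fewer columns it never does. One further column gives polynomial mixing of the ordinary Gibbs sampler on every normalized dataset, while below the rank sampling is NP-hard. Thus truncation, which is meant to save computation, can turn a tractable problem into an intractable one. These results concern the Wishart prior of § 2·1, and we do not claim them for the multiplicative gamma process itself.

The main tool is the Gaussian (B) theorem of Cordero-Erausquin et al. (2004). We combine it with a convexity property of log eigenvalues of the kind used in robust scatter estimation (Wiesel, 2012). The benefit of excess rank has a well-known counterpart in optimization (Burer & Monteiro, 2003). Sampling requires a different argument, because the volume of the redundant directions enters the posterior.

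## 2. Overfitted factor models

### 2·1. *Model and prior*

Let $Y$ be an $n\times p$ matrix with rows $y_i^{\mathrm T}$, columns $y^{(j)}$ and rank $r\geq1$. The model with $k\geq1$ factors is

$$y_i=\Lambda\eta_i+\epsilon_i,\qquad \eta_i\sim N_k(0,I_k),\qquad \epsilon_i\sim N_p(0,\Sigma)\qquad(i=1,\ldots,n),\tag{1}$$

where $\Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. Writing $\lambda_j^{\mathrm T}$ for the $j$th row of $\Lambda$, we take

$$\lambda_j\mid\sigma_j,T\sim N_k(0,\sigma_j^2T^{-1}),\qquad \sigma_j^{-2}\sim\mathrm{Ga}(a,b),\qquad T\sim W_k(\nu,I_k),\tag{2}$$

with the pairs $(\lambda_j,\sigma_j)$ independent given $T$. Here $a>0$ is a shape, $b>0$ is a rate, and the degrees of freedom $\nu\geq k+2$ is an integer. This is a matrix-$t$ prior; see Heaps & Jermyn (2024) for other uses of such priors on loadings.

To see the connection with Bhattacharya & Dunson (2011), let $\tau_1<\cdots<\tau_k$ be the eigenvalues of $T$. Rotating $\Lambda$ into the eigenbasis of $T$ leaves $\Omega$ unchanged and gives conditionally independent loadings $\lambda_{jh}\sim N(0,\sigma_j^2\tau_h^{-1})$. Shrinkage therefore increases with the column index, and the prior does not depend on the order of the variables. Unlike the multiplicative gamma process, it takes the $\tau_h$ from a Wishart spectrum, scales each row by $\sigma_j$ and has no local precisions. The number of columns is finite but arbitrary, and for $k\geq p$ it places no restriction on $\Omega$.

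We use the notation

$$x_j=\log\sigma_j^{-2},\quad D=\Sigma^{-1},\quad Z=D^{1/2}\Lambda,\quad X=YD^{1/2},\quad M=I_k+Z^{\mathrm T}Z,$$

together with $N=n+p+\nu$ and $m=N-k$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm. Positive constants $C$ and $c$ depend only on $(a,b)$ and may change between appearances.

### 2·2. *Properties of the integrated likelihood*

Let $L(x)$ be the density of $Y$ given $\Sigma$, with the factors, the loadings and $T$ integrated out. Let $t_q(\alpha)$ be the distribution on $q\times k$ matrices $A$ with density proportional to $\det(I_k+A^{\mathrm T}A)^{-\alpha/2}$. Under (2), $Z\sim t_p(\nu+p)$ independently of $\Sigma$. The first step reduces the problem to dimension $r$.

**Lemma 1.** *Fix $x$, and apply an orthogonal change of coordinates in $\mathbb R^p$ so that $X^{\mathrm T}X=\mathrm{diag}(S,0)$, where $S$ is $r\times r$, diagonal and positive definite. In these coordinates write*

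$$Z=\begin{pmatrix}AM_2^{1/2}\\ Z_2\end{pmatrix},\qquad M_2=I_k+Z_2^{\mathrm T}Z_2,\qquad B=(I_r+AA^{\mathrm T})^{-1},$$

*where $Z_2$ is absent and $M_2=I_k$ if $r=p$. Given $(x,Y)$, the matrices $A$ and $Z_2$ are independent, $Z_2\sim t_{p-r}(N-r)$, and $A$ has density proportional to $\exp\{-\mathrm{tr}(SB)/2\}$ with respect to $t_r(N)$. Moreover, up to a factor free of $x$,*

$$L(x)\propto\det(D)^{n/2}\,E_{A\sim t_r(N)}\big[\exp\{-\mathrm{tr}(SB)/2\}\big].\tag{3}$$

The proofs are collected in the Appendix. Our first main result gives the exact threshold for log-concavity, separately for each dataset.

**Theorem 1.** *Under (1) and (2), for every $Y$ of rank $r\geq1$, the function $\log L$ is concave on $\mathbb R^p$ if and only if $k\geq r+1$.*

The log prior density of $x$ is $\sum_j(ax_j-be^{x_j})$ plus a constant. Hence, for $k\geq r+1$,

$$-\nabla^2\log\pi(x\mid Y)\succeq bD.\tag{4}$$

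The posterior of the log idiosyncratic variances then has a single mode and convex highest density regions. This holds under any misspecification and any collinearity in the data. The choice $k=\min(n,p)+1$ always suffices, so when $p$ is much larger than $n$ the required number of columns does not grow with $p$.

## 3. Posterior computation

### 3·1. *Gibbs sampler with redundant factors*

Put $\eta=(\eta_1,\ldots,\eta_n)^{\mathrm T}$ and $R=(I_n+\eta T^{-1}\eta^{\mathrm T})^{-1}$. The sampler alternates between the blocks $U=(\Lambda,\Sigma)$ and $V=(\eta,T)$.

*Step* 1. Given $V$, independently for $j=1,\ldots,p$, draw

$$\sigma_j^{-2}\sim\mathrm{Ga}\Big(a+\frac n2,\ b+\frac12y^{(j)\mathrm T}Ry^{(j)}\Big),$$

and then

$$\lambda_j\sim N_k\big\{(T+\eta^{\mathrm T}\eta)^{-1}\eta^{\mathrm T}y^{(j)},\ \sigma_j^2(T+\eta^{\mathrm T}\eta)^{-1}\big\}.$$

*Step* 2. Given $U$, draw independently

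$$\eta_i\sim N_k(M^{-1}\Lambda^{\mathrm T}\Sigma^{-1}y_i,\ M^{-1})\quad(i=1,\ldots,n),\qquad T\sim W_k(\nu+p,\ M^{-1}).$$

With exact normal and gamma variates, an iteration takes $O\{npk+(n+p)k^2+k^3\}$ arithmetic operations. In this section all moments are under the posterior. The successive values of $U$ form a reversible chain with a positive semidefinite transition operator, whose spectral gap is

$$\gamma=\inf_f\frac{E[\mathrm{var}\{f(U)\mid V\}]}{\mathrm{var}\{f(U)\}},$$

the infimum being over nonconstant square-integrable functions (Liu et al., 1994). We call the data normalized if

$$\|y^{(j)}\|^2\leq n\qquad(j=1,\ldots,p),\tag{5}$$

which the usual standardization ensures.

We bound $\gamma$ in two stages. The first uses Theorem 1 to limit the dependence between the variances and the latent block.

**Proposition 1.** *If (5) holds and $k\geq r+1$, then every square-integrable $g$ satisfies*

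$$\mathrm{var}\{g(x)\}\leq\kappa\,E[\mathrm{var}\{g(x)\mid V\}],\qquad \kappa=1+\frac n{2b}.$$

The constant is free of $p$, $k$ and $\nu$. The second stage treats the loadings with the variances held fixed.

**Proposition 2.** *If $k\geq r+2$, then for every $x$ and every conditionally square-integrable $f(U)$,*

$$\mathrm{var}(f\mid x)\leq K(x)\,E\{\mathrm{var}(f\mid x,V)\mid x\},$$

*where*

$$K(x)=1+\frac{19(2N+4\|X\|^2)(k+\|X\|^2/p)}{\min(k,n)}.$$

Together these give a bound that is uniform over datasets.

**Theorem 2.** *Under (1) and (2), suppose that (5) holds and $k\geq r+2$. With $\ell=n+\log p$,*

$$\gamma^{-1}\leq\frac{Cn(\nu+np\ell)(k+n\ell)}{\min(k,n)}.\tag{6}$$

*If the sampler starts from $\eta=0$ and $T=I_k$, the law of its $t$th draw of $(\Lambda,\Sigma)$ is within total variation distance $\varepsilon\in(0,1)$ of the posterior whenever*

$$t\geq1+\gamma^{-1}\{CN(n+k)\log N+\log(1/\varepsilon)\}.$$

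For example, if $k=n+2$, $\log p\leq n$ and $\nu=O(pn^2)$, the relaxation time $\gamma^{-1}$ is $O(pn^4)$. We do not claim that this exponent of $n$ is optimal. The theorem requires no true factor structure, eigenvalue separation or preliminary estimate, and it covers the whole loading matrix, including its rotation.

The proofs compare the Fisher information of a conditional distribution with the curvature of a marginal one. Related uses of Poincaré inequalities appear in Chen et al. (2022) for Gaussian data augmentation. The two-stage decomposition is in the spirit of Grunewald et al. (2009).

### 3·2. *Truncating the number of factors*

Failure of log-concavity does not by itself imply slow mixing. The next result shows that below the rank of the data there is a real obstruction, which a different algorithm cannot remove.

**Theorem 3.** *Consider (1) and (2) with fixed $(a,b)$ and any choice of $\nu$ satisfying $k+2\leq\nu\leq n$.*

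(i) *For all integers $1\leq k<r$ there is a $p$ such that, for every sufficiently large power of two $n$, some $Y\in\{-1,1\}^{n\times p}$ of rank $r$ gives $\gamma\leq e^{-cn}$.*

(ii) *Suppose a randomized polynomial-time algorithm, given any $Y\in\{-1,0,1\}^{n\times p}$ and $k<\mathrm{rank}(Y)$, draws the set $\{j:\sigma_j^2<1/2\}$ within total variation distance $1/4$ of its posterior law. Then $\mathrm{NP}=\mathrm{RP}$.*

These data satisfy (5), so Theorem 2 applies to the same matrices once enough columns are supplied. With too few columns, groups of variables compete for the available factors, and the winning allocation can encode a clique in a graph. Representing edges by combinations of vertex vectors follows Hardt & Moitra (2013). Theorem 3 is a worst-case statement and does not preclude fast mixing on typical data. Our mixing results leave open the cases $k=r$ and $k=r+1$.

## 4. Predictive cost of the redundant factors

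It remains to check that a prior with so many columns still exploits low-dimensional structure. Let $f_\Omega(Y)$ be the Gaussian likelihood and $\bar f(Y)$ the marginal density under (2).

**Proposition 3.** *Let $q=\min(n,p)$, $k=q+2$ and $\mu=\nu-k$. Let $\Omega_0=\Lambda_0\Lambda_0^{\mathrm T}+\Sigma_0$, where $\Sigma_0=\mathrm{diag}(\sigma_{0j}^2)$ is positive definite and $\Lambda_0$ has square-summable rows of finite or infinite length. For every $Y$,*

$$\log\frac{f_{\Omega_0}(Y)}{\bar f(Y)}\leq\frac{p+\mu}2\log\det(\Sigma_0^{-1}\Omega_0)+\frac{npkq}{2\mu^2}+p\log n+C\sum_{j=1}^p(\sigma_{0j}^2+\sigma_{0j}^{-2}).$$

If the rows are independent $N_p(0,\Omega_0)$, the expectation of the left side is the sum of the Kullback–Leibler risks of the $n$ successive posterior predictive distributions. Suppose that $p\geq2$, that $\Lambda_0$ has rank $k_0\geq1$, and that the diagonal entries of $\Omega_0$ and $\Sigma_0$ are bounded away from zero and infinity. Then $\log\det(\Sigma_0^{-1}\Omega_0)=O(k_0\log p)$. The choice $\mu=1+\lceil q\max(n,p)^{1/3}\rceil$, which does not involve $k_0$, makes the average risk

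$$O\left\{\frac{k_0p\log(np)}n+\frac{k_0p\log p}{\max(n,p)^{2/3}}\right\}.$$

For $p\geq n^{3/2}$ this is $O(k_0pn^{-1}\log p)$. Up to a logarithm, that is the parametric rate for a model with $k_0$ columns. The guarantee is predictive, and makes no assertion about the coverage of credible sets or the estimation of $k_0$.

## Appendix

### *Known results used in the proofs*

(F1) *The Gaussian (B) theorem* (Cordero-Erausquin et al., 2004). If $\mathcal K\subset\mathbb R^d$ is a convex body symmetric about the origin, the standard Gaussian measure of $\mathrm{diag}(e^{t_1},\ldots,e^{t_d})\mathcal K$ is log-concave in $t\in\mathbb R^d$. Equivalently, $\int_{\mathcal K}\exp(-\sum_ie^{v_i}g_i^2/2)\,dg$ is log-concave in $v\in\mathbb R^d$.

(F2) *The Brascamp–Lieb inequality* (Brascamp & Lieb, 1976; Bobkov & Ledoux, 2000). Let $e^{-W}$ be a probability density on an open convex set, with $W$ twice continuously differentiable and $\nabla^2W$ positive definite. If a bounded continuously differentiable $g$ satisfies $\{u^{\mathrm T}\nabla g(z)\}^2\leq s(z)\,u^{\mathrm T}\nabla^2W(z)u$ for all $z$ and $u$, then $\mathrm{var}(g)\leq E(s)$. We call $W$ the potential.

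(F3) For $k\geq3$, Haar measure on $SO(k)$ with the Frobenius metric satisfies $\mathrm{var}(g)\leq4(k-2)^{-1}E\|\nabla g\|^2$ (Meckes, 2019, Ch. 5).

(F4) The following are standard Wishart calculations (Muirhead, 1982, Ch. 2–3). If $G$ is a $q\times k$ standard Gaussian matrix and $T\sim W_k(\alpha-q,I_k)$ is independent of it, then

$$A=GT^{-1/2}\sim t_q(\alpha),\qquad T\mid A\sim W_k\{\alpha,(I_k+A^{\mathrm T}A)^{-1}\}.$$

The density of $A$ at zero is $(2\pi)^{-qk/2}E\{\det(T)^{q/2}\}$. This is at least $(2\pi)^{-qk/2}$ when $\alpha-q\geq k+2$, because then $E(\log\det T)\geq0$.

If $k\geq q$, then $A=(B^{-1}-I_q)^{1/2}O$, where $O$ is uniform among matrices with orthonormal rows and is independent of $B=(I_q+AA^{\mathrm T})^{-1}$. The matrix $B$ has the beta density proportional to

$$\det(B)^{(\alpha-k-q-1)/2}\det(I_q-B)^{(k-q-1)/2}\qquad(0\prec B\prec I_q).\tag{A1}$$

Its mean is $(1-k/\alpha)I_q$, and $\det B$ is distributed as a product of independent $\mathrm{Be}\{(\alpha-k-q+i)/2,\,k/2\}$ variables $(i=1,\ldots,q)$.

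(F5) For any random pair $(U,V)$, conditional expectation in the two directions defines adjoint operators between the spaces of centred square-integrable functions, and these have equal norms. Consequently, $\mathrm{var}(h)\leq K E\{\mathrm{var}(h\mid U)\}$ for all bounded $h(V)$ implies $\mathrm{var}(f)\leq KE\{\mathrm{var}(f\mid V)\}$ for all square-integrable $f(U)$.

### *Proofs*

*Proof of Lemma* 1. As a function of $(x,Z)$, the likelihood times the prior density of $Z$ is proportional to

$$\det(D)^{n/2}\det(M)^{-N/2}\exp\big[-\mathrm{tr}\{X^{\mathrm T}X(I_p+ZZ^{\mathrm T})^{-1}\}/2\big].\tag{A2}$$

An orthogonal change of coordinates in $\mathbb R^p$ preserves $M$ and Lebesgue measure. In the stated parameterization, $M=M_2^{1/2}(I_k+A^{\mathrm T}A)M_2^{1/2}$ and $dZ=\det(M_2)^{r/2}\,dA\,dZ_2$. The leading $r\times r$ block of $(I_p+ZZ^{\mathrm T})^{-1}=I_p-ZM^{-1}Z^{\mathrm T}$ is $I_r-A(I_k+A^{\mathrm T}A)^{-1}A^{\mathrm T}=B$. Thus (A2) times $dZ$ becomes

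$$\det(D)^{n/2}\det(M_2)^{-(N-r)/2}\det(I_k+A^{\mathrm T}A)^{-N/2}e^{-\mathrm{tr}(SB)/2}\,dA\,dZ_2,$$

which gives all the assertions. □

*Proof of Theorem* 1. *The case $k\geq r+1$.* For $A\sim t_r(N)$ define

$$\phi(u)=\log E\Big\{\exp\Big(-\frac12\sum_{i=1}^re^{u_i}B_{ii}\Big)\Big\}\qquad(u\in\mathbb R^r).$$

This function is symmetric and nonincreasing in each coordinate. To prove that it is concave, consider

$$\mathcal K=\{(G,G')\in\mathbb R^{r\times m}\times\mathbb R^{r\times(k-r-1)}:\ GG^{\mathrm T}+G'G'^{\mathrm T}\preceq I_r\}.$$

This is the unit ball of the operator norm, so it is a symmetric convex body. Under the uniform law on $\mathcal K$, integrating out $G'$ gives $G$ a density proportional to $\det(I_r-GG^{\mathrm T})^{(k-r-1)/2}$. Hence $GG^{\mathrm T}$ has density (A1) with $(q,\alpha)=(r,N)$, and

$$e^{\phi(u)}\propto\int_{\mathcal K}\exp\Big(-\frac12\sum_{i=1}^re^{u_i}\sum_{l=1}^mG_{il}^2\Big)\,dG\,dG'.$$

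With an extra factor $\exp(-e^v\|G'\|^2/2)$ in the integrand, the integral is log-concave in $u$ by (F1). Letting $v\to-\infty$ shows that $\phi$ is concave.

Let $u_1(x)\geq\cdots\geq u_r(x)$ be the logarithms of the nonzero eigenvalues of $YDY^{\mathrm T}$, which are the diagonal entries of $S$. For $l\leq r$, the variational formula for products of eigenvalues and the Cauchy–Binet formula give

$$\sum_{i=1}^lu_i(x)=\max_{P^{\mathrm T}P=I_l}\ \log\sum_{|J|=l}\det(P^{\mathrm T}Y_J)^2\exp\Big(\sum_{j\in J}x_j\Big),$$

where $P$ is $n\times l$ and $Y_J$ consists of the columns indexed by $J$. The right side is convex in $x$. Therefore $u\{(x+x')/2\}$ is weakly majorized by $\{u(x)+u(x')\}/2$. A symmetric, convex, nondecreasing function preserves weak majorization (Marshall et al., 2011, Ch. 3). Applying this to $-\phi$ gives

$$\phi\Big\{u\Big(\frac{x+x'}2\Big)\Big\}\geq\phi\Big\{\frac{u(x)+u(x')}2\Big\}\geq\frac{\phi\{u(x)\}+\phi\{u(x')\}}2.$$

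By (3), the continuous function $\log L(x)$ differs from $\phi\{u(x)\}$ by an affine function, so it is concave.

*The case $k=r$.* Take $D=e^tI_p$, so that $S=e^tS_0$ for a fixed $S_0$. Substituting $W=e^tB$ in (3) and (A1) shows that $\log L$ differs by an affine function of $t$ from $\log g(t)$, where

$$g(t)=E\{\det(I_r-e^{-t}W)^{-1/2}\,1(W\prec e^tI_r)\},\qquad W\sim W_r(m,S_0^{-1}).$$

As $t\to\infty$, the contribution of $\{W\preceq e^tI_r/2\}$ tends to one by dominated convergence. The remainder is $O\{\exp(rmt/2-s_0e^t/4)\}$, where $s_0$ is the smallest eigenvalue of $S_0$, because (A1) is integrable. Hence $g(t)\to1$.

On the other hand, $\det(I_r-e^{-t}W)^{-1/2}\geq1+e^{-t}\mathrm{tr}(W)/2$ on $\{W\prec e^tI_r\}$, and the complement of this event has probability $o(e^{-t})$. So $g(t)>1$ for large $t$. A concave function with a finite limit at infinity cannot exceed that limit, and therefore $\log g$ is not concave.

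*The case $1\leq k<r$.* The distribution $t_r(N)$ has full support, and the infimum of $\mathrm{tr}(SB)$ over $A$ is $\omega(x)=\sum_{i>k}e^{u_i(x)}$. Thus (3) gives

$$-2e^{-t}\log L(x+t1_p)\to\omega(x)\qquad(t\to\infty).$$

If $\log L$ were concave, $\omega$ would be convex. Select $r$ linearly independent columns of $Y$, labelled $1,\ldots,r$, and let the other coordinates of $x$ tend to $-\infty$. The limit of $\omega$ is convex in $x_1$. Since $k\geq1$, it is bounded above by $\sum_{j=2}^re^{x_j}\|y^{(j)}\|^2$, so it must be constant in $x_1$. However, every eigenvalue is nondecreasing in $x_1$, and the $r$th is positive and tends to zero as $x_1\to-\infty$. This is a contradiction. □

*Proof of Proposition* 1. Given $(x,V)$, with $\Lambda$ integrated out, the columns of $Y$ are independent $N_n(0,\sigma_j^2R^{-1})$. Put $s_j=e^{x_j}y^{(j)\mathrm T}Ry^{(j)}/2$. Since $R\preceq I_n$, condition (5) gives $0\leq s_j\leq ne^{x_j}/2$. With $\pi_0$ the prior of $V$,

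$$L(x)=(2\pi)^{-np/2}\det(D)^{n/2}\int\det(R)^{p/2}\exp\Big(-\sum_js_j\Big)\,\pi_0(dV).\tag{A3}$$

Differentiating twice yields $\nabla^2\log L=\mathrm{cov}(s\mid x)-\mathrm{diag}\{E(s\mid x)\}$. Theorem 1 therefore implies

$$\mathrm{cov}(s\mid x)\preceq(n/2)D.$$

For bounded $h(V)$, let $\bar h(x)=E(h\mid x)$. Then $\nabla\bar h=-\mathrm{cov}(s,h\mid x)$, and the Cauchy–Schwarz inequality gives

$$(u^{\mathrm T}\nabla\bar h)^2\leq(n/2)\,\mathrm{var}(h\mid x)\,u^{\mathrm T}Du.$$

By (4) and (F2), $\mathrm{var}(\bar h)\leq n(2b)^{-1}E\{\mathrm{var}(h\mid x)\}$. Hence $\mathrm{var}(h)\leq\kappa E\{\mathrm{var}(h\mid x)\}$, and (F5) completes the proof. □

Proposition 2 needs two weighted Poincaré inequalities. A dot denotes a directional derivative.

**Lemma 2.** *Let $A\sim t_q(\alpha)$ with $\omega=\alpha-q-k-1>0$. For bounded continuously differentiable $g$ with bounded gradient,*

$$\mathrm{var}\{g(A)\}\leq\omega^{-1}E\|\nabla g\,(I_k+A^{\mathrm T}A)^{1/2}\|^2.$$

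*Proof of Lemma* 2. Write $A=GT^{-1/2}$ as in (F4), and put $e(T)=E(\|\nabla g\,T^{-1/2}\|^2\mid T)$. Applying (F2) to the Gaussian matrix $G$ gives $\mathrm{var}(g\mid T)\leq e(T)$.

Along the path $T^{1/2}(I_k+t\Delta)T^{1/2}$, with $\Delta$ symmetric, we may represent $A$ as $G(I_k+t\Delta)^{-1/2}T^{-1/2}$. Since $E\|G\Delta\|^2=q\|\Delta\|^2$, the squared derivative of $E(g\mid T)$ at $t=0$ is at most $q\|\Delta\|^2e(T)/4$. The second derivative of the Wishart potential along this path is $\omega\|\Delta\|^2/2$. By (F2), $\mathrm{var}\{E(g\mid T)\}\leq qE\{e(T)\}/(2\omega)$.

Thus $\mathrm{var}(g)\leq\{1+q/(2\omega)\}E\{e(T)\}$. The result follows from $E(T^{-1}\mid A)=(I_k+A^{\mathrm T}A)/(q+\omega)$. □

**Lemma 3.** *Suppose $k\geq r+2$ and fix $x$. Let $g(Z)$ be smooth and bounded, with $\Gamma=\|\nabla g\,M^{1/2}\|^2$ bounded. Under the posterior of $Z$ given $x$,*

$$\mathrm{var}(g)\leq\frac{19\zeta}{\min(k,n)}\,E(\Gamma),\qquad\zeta=k+\|X\|^2/p.$$

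*Proof of Lemma* 3. In any direction $\dot Z$ we have $\dot g^2\leq\Gamma\|\dot ZM^{-1/2}\|^2$. These quantities are unchanged by the rotation in Lemma 1. By that lemma and (F4), we can write

$$A=F^{1/2}(I_r,0)Q,\qquad F=B^{-1}-I_r,$$

where $B$, $Q$ and $Z_2$ are independent and $Q$ is Haar distributed on $SO(k)$. The matrix $B$ has density proportional to

$$\det(B)^{(m-r-1)/2}\det(I_r-B)^{(k-r-1)/2}e^{-\mathrm{tr}(SB)/2}\qquad(0\prec B\prec I_r).\tag{A4}$$

Here $k-r-1\geq1$ and $m-r-1\geq\max(n,p)+1$.

We first bound $E(\mathrm{tr}F)$. For $0<t<1$, the map $B\mapsto B+t(I_r-B)$ sends the domain of (A4) into itself, with Jacobian $(1-t)^{r(r+1)/2}$. Changing variables gives

$$1\geq(1-t)^{rk/2}e^{-t\,\mathrm{tr}(S)/2}\,E\{\det(I_r+tF)^{(m-r-1)/2}\}.$$

The last expectation is at least $1+t(m-r-1)E(\mathrm{tr}F)/2$. Letting $t\to0$ and using $\mathrm{tr}\,S=\|X\|^2$, we obtain

$$E(\mathrm{tr}F)\leq\frac{rk+\|X\|^2}{m-r-1}\leq\zeta.\tag{A5}$$

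Let $\bar g=E(g\mid Q,Z_2)$. By independence,

$$\mathrm{var}(g)\leq E\{\mathrm{var}(g\mid Q,Z_2)\}+E\{\mathrm{var}(\bar g\mid Z_2)\}+E\{\mathrm{var}(\bar g\mid Q)\}.\tag{A6}$$

We treat the three terms in turn. When $Z_2$ is fixed,

$$\|\dot ZM^{-1/2}\|^2=\mathrm{tr}\{\dot A(I_k+A^{\mathrm T}A)^{-1}\dot A^{\mathrm T}\}.\tag{A7}$$

*Variation of $B$.* With $\Phi=F^{1/2}$, expression (A7) equals $\mathrm{tr}(\dot\Phi B\dot\Phi)$. Work in an eigenbasis of $B$, with eigenvalues $\beta_i$, and put

$$\bar\beta_i=1-\beta_i,\qquad f_i=\bar\beta_i/\beta_i,\qquad\delta_{ij}=\beta_i\bar\beta_j+\beta_j\bar\beta_i.$$

Then $\dot\Phi_{ij}=-\dot B_{ij}/\{\beta_i\beta_j(f_i^{1/2}+f_j^{1/2})\}$ and $f_i+f_j=\delta_{ij}/(\beta_i\beta_j)$. Also $\beta_i+\beta_j=\delta_{ij}+2\beta_i\beta_j$ and $\delta_{ij}\geq2(\beta_i\beta_j\bar\beta_i\bar\beta_j)^{1/2}$. Therefore

$$\begin{aligned}
\mathrm{tr}(\dot\Phi B\dot\Phi)&\leq\sum_{i,j}\dot B_{ij}^2\,\frac{\beta_i+\beta_j}{2\beta_i\beta_j\delta_{ij}}
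=\sum_{i,j}\dot B_{ij}^2\Big(\frac1{2\beta_i\beta_j}+\frac1{\delta_{ij}}\Big)\\
&\leq\frac34\sum_{i,j}\dot B_{ij}^2\Big(\frac1{\beta_i\beta_j}+\frac1{\bar\beta_i\bar\beta_j}\Big).
\end{aligned}$$

The second derivative of the potential of (A4) in direction $\dot B$ is

$$\sum_{i,j}\dot B_{ij}^2\Big(\frac{m-r-1}{2\beta_i\beta_j}+\frac{k-r-1}{2\bar\beta_i\bar\beta_j}\Big).$$

By (F2), the first term of (A6) is at most $3E(\Gamma)/2$.

*Variation of $Q$.* Expression (A7) is at most $\mathrm{tr}(F)\|\dot Q\|^2$. Averaging over $B$ and using the Cauchy–Schwarz inequality and (A5) gives

$$\|\nabla_Q\bar g\|^2\leq\zeta\,E(\Gamma\mid Q,Z_2).$$

Boundedness of $\Gamma$ and (A5) justify differentiation under the expectation, here and below. By (F3), the second term of (A6) is at most $4\zeta E(\Gamma)/(k-2)\leq12\zeta E(\Gamma)/k$.

*Variation of $Z_2$.* This term is absent if $r=p$. Otherwise, put $P=M_2^{1/2}$ and $\Delta=P^{-1}\dot M_2P^{-1}$. Since $Z_2P^{-1}$ is a contraction, $\|\Delta\|\leq2\|\dot Z_2P^{-1}\|$. In an eigenbasis of $P$, with eigenvalues $\rho_i$,

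$$(\dot PP^{-1})_{ij}=\frac{\rho_i}{\rho_i+\rho_j}\,\Delta_{ij},$$

so $\|\dot PP^{-1}\|\leq2\|\dot Z_2P^{-1}\|$. As $M\succeq M_2$,

$$\|\dot ZM^{-1/2}\|^2\leq\|A\dot PP^{-1}\|^2+\|\dot Z_2P^{-1}\|^2\leq(1+4\,\mathrm{tr}F)\|\dot Z_2P^{-1}\|^2.$$

Averaging over $B$ gives $\|\nabla_{Z_2}\bar g\,M_2^{1/2}\|^2\leq(1+4\zeta)E(\Gamma\mid Q,Z_2)$. Lemma 2 applies with $\omega=n+\nu-k-1\geq n$, so the third term of (A6) is at most $5\zeta E(\Gamma)/n$.

Adding the three bounds and using $\zeta\geq\min(k,n)$ proves the lemma. □

*Proof of Proposition* 2. Fix $x$. Given $Z$, the block $V$ can be generated from $N$ independent Gaussian vectors with covariance $M^{-1}$. The first $n$ are the $\eta_i$, whose means are the rows of $XZM^{-1}$. The other $\nu+p$ have mean zero, and their outer products sum to $T$.

For a direction $\dot Z$, put $\Delta=\dot ZM^{-1/2}$ and $W=ZM^{-1/2}$. The Fisher information of this Gaussian family in that direction is

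$$\begin{aligned}
&\frac N2\|M^{-1/2}\dot MM^{-1/2}\|^2+\|X(\dot Z-ZM^{-1}\dot M)M^{-1/2}\|^2\\
&\qquad=\frac N2\|\Delta^{\mathrm T}W+W^{\mathrm T}\Delta\|^2+\|X\{(I_p-WW^{\mathrm T})\Delta-W\Delta^{\mathrm T}W\}\|^2\\
&\qquad\leq(2N+4\|X\|^2)\|\Delta\|^2,
\end{aligned}$$

because $W$ is a contraction.

For bounded $h(V)$, the function $g(Z)=E(h\mid Z,x)$ is smooth, and its derivative is the conditional covariance of $h$ with the score. By the Cauchy–Schwarz inequality,

$$\|\nabla g\,M^{1/2}\|^2\leq(2N+4\|X\|^2)\,\mathrm{var}(h\mid Z,x).$$

Lemma 3 and the law of total variance give $\mathrm{var}(h\mid x)\leq K(x)E\{\mathrm{var}(h\mid Z,x)\mid x\}$. Now apply (F5) to the conditional law of $(Z,V)$ given $x$. □

*Proof of Theorem* 2. Let $f(U)$ have mean zero and variance one. Put

$$\mathcal D=E\{\mathrm{var}(f\mid V)\},\qquad g=E(f\mid x),\qquad v=E\{(f-g)^2\}.$$

Since $E\{\mathrm{var}(g\mid V)\}\leq2\mathcal D+2v$, Proposition 1 gives

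$$1=v+\mathrm{var}(g)\leq3\kappa v+2\kappa\mathcal D.\tag{A8}$$

Let $d_*=2b^{-1}\{(a+n/2)\log2+\log(12\kappa p)\}$, so that $d_*\leq C\ell$, and let $\mathcal B=\{\max_je^{x_j}>d_*\}$. Given any $V$, each $e^{x_j}$ is stochastically smaller than a $\mathrm{Ga}(a+n/2,b)$ variable. Hence

$$\mathrm{pr}(\mathcal B\mid V)\leq p\,2^{a+n/2}e^{-bd_*/2}=1/(12\kappa).$$

Splitting $f$ into $f-E(f\mid V)$ and $E(f\mid V)$, we obtain

$$E\{\mathrm{var}(f\mid x)1_{\mathcal B}\}\leq E(f^21_{\mathcal B})\leq2\mathcal D+1/(6\kappa).$$

Outside $\mathcal B$ we have $\|X\|^2\leq npd_*$, so

$$K(x)\leq K_*=C(\nu+np\ell)(k+n\ell)/\min(k,n).$$

Proposition 2 and the inequality $E\{\mathrm{var}(f\mid x,V)\}\leq\mathcal D$ now give $v\leq(K_*+2)\mathcal D+1/(6\kappa)$. Substitution in (A8) yields $\mathcal D^{-1}\leq6\kappa(K_*+3)$, which proves (6).

It remains to bound the initial density. Let $\pi_1$ be the law of the first draw, and let $\rho$ be the product of $p$ densities $\mathrm{Ga}(a+n/2,b)$. In the coordinates $(Z,D)$, condition (5) gives

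$$\pi_1(Z,D)\leq\kappa^{p(a+n/2)}\rho(D)\,e^{-\|X\|^2/2}\,(2\pi)^{-pk/2}e^{-\|Z\|^2/2}.$$

The posterior is obtained by reweighting $\rho\otimes t_p(\nu+p)$ by a function that is at most one and at least $\det(M)^{-n/2}e^{-\|X\|^2/2}$. By (F4),

$$\pi(Z,D\mid Y)\geq\rho(D)\,e^{-\|X\|^2/2}\,(2\pi)^{-pk/2}\det(M)^{-N/2}.$$

Since $(1+z)^{N/2}e^{-z/2}\leq N^{N/2}$ for $z\geq0$, the ratio of these densities is at most

$$H=\kappa^{p(a+n/2)}N^{kN/2}.$$

The transition operator is positive semidefinite with gap $\gamma$. The total variation distance at the $t$th draw is therefore at most $H^{1/2}(1-\gamma)^{t-1}$. Finally, $\log H\leq CN(n+k)\log N$. □

*Proof of Theorem* 3. *Construction.* Take a graph with vertices $1,\ldots,r$, where $r>k$, and edge set $\mathcal E$. Choose positive integers $L_1$ and $L_2$, put $p=L_1r+L_2|\mathcal E|$, and let $n\geq p$ be a power of two. Let $e_1,\ldots,e_r$ be orthonormal vectors such that the $n^{1/2}e_v$ are columns of a Hadamard matrix. Form $Y$ from

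- $L_1$ copies of $n^{1/2}e_v$ for each vertex $v$, and
- $L_2$ copies of $n^{1/2}(e_u+e_v)/2$ for each edge $uv$.

Then $Y$ has rank $r$ and entries in $\{-1,0,1\}$. Throughout, $n$ exceeds a constant depending only on $(a,b)$.

Define

$$w(t)=\frac{\log\{1+nt/(2b)\}}{\log\kappa},\qquad\Psi(R)=\sum_{j=1}^pw(y^{(j)\mathrm T}Ry^{(j)}/n).$$

The function $w$ is increasing and concave, with $w(0)=0$, $w(1)=1$ and $w(1/4)\geq3/4$. Consequently

$$w(t)\geq t+\min(t,1-t)/2\qquad(0\leq t\leq1).\tag{A9}$$

Here $R=(I_n+AA^{\mathrm T})^{-1}$, where $A=\eta T^{-1/2}$ has prior $t_n(\nu+n)$. Integrating out $\Sigma$ shows that the posterior of $A$ is this prior reweighted by

$$\det(R)^{p/2}e^{-\beta\Psi(R)},\qquad\beta=(a+n/2)\log\kappa.\tag{A10}$$

For a set $J$ of $k$ vertices, put $R_J=I_n-\sum_{v\in J}e_ve_v^{\mathrm T}$. Then

$$\Psi(R_J)=L_1(r-k)+L_2\psi(J),$$

where an edge contributes $0$, $w(1/4)$ or $w(1/2)$ to $\psi(J)$ according as it has two, one or no endpoints in $J$.

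*Concentration.* Fix a set $J_0$ of $k$ vertices, and let $A_0$ have columns $e_v$ $(v\in J_0)$. On the cube of side $(nk)^{-1/2}$ centred at $n^2A_0$, we have $\|A-n^2A_0\|\leq1$. In the identity

$$y^{\mathrm T}Ry=\min_z\,(\|y-Az\|^2+\|z\|^2),$$

take $z=n^{-2}A_0^{\mathrm T}y$. This gives $y^{\mathrm T}Ry\leq y^{\mathrm T}R_{J_0}y+4/n$ whenever $\|y\|^2\leq n$. Thus $\beta\Psi(R)\leq\beta\Psi(R_{J_0})+Cn$ on the cube.

The cube has volume $(nk)^{-nk/2}$. By (F4), the prior density times $\det(R)^{p/2}$ is at least $(2\pi)^{-nk/2}\{1+(n^2+1)^2\}^{-kN/2}$ there. Since $N\leq3n$, the prior expectation of (A10) is at least $\exp\{-\beta\Psi(R_{J_0})-Ckn\log n\}$. As $\det R\leq1$ and $\beta\geq(n\log n)/4$, there is a constant $C_1=C_1(a,b)$ such that

$$\Psi(R)\leq\Psi(R_{J_0})+C_1k\tag{A11}$$

with posterior probability at least $1-e^{-n}$.

Put $\rho_v=e_v^{\mathrm T}Re_v$ and $\delta=2(L_2|\mathcal E|+C_1k)/L_1$, and suppose that $\delta\leq1/4$. Since $\mathrm{tr}(I_n-R)\leq k$, we have $\sum_v\rho_v\geq r-k$. On the event (A11), inequality (A9) then gives

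$$\sum_v\min(\rho_v,1-\rho_v)\leq\delta,\qquad r-k\leq\sum_v\rho_v\leq r-k+\delta/2.\tag{A12}$$

It follows that $J(R)=\{v:\rho_v<1/2\}$ has exactly $k$ elements.

Let $J(\Sigma)$ be the set of vertices whose first copy has $\sigma_j^2<1/2$. Given $V$, that variance is $(b+n\rho_v/2)/G_v$ with $G_v\sim\mathrm{Ga}(a+n/2,1)$. Except with probability at most $re^{-cn}$, all the ratios $2G_v/n$ lie in $[0.9,1.1]$. Therefore, with posterior probability at least $1-e^{-cn}$,

$$\text{(A11) holds and }J(\Sigma)=J(R).\tag{A13}$$

*Part* (i). Take no edges and $L_1=\lceil8C_1k\rceil$, so that $\delta\leq1/4$ and the entries of $Y$ are $\pm1$. Let $f=1\{1\in J(\Sigma)\}$. The posterior of $\Sigma$ depends on the data only through $Y^{\mathrm T}Y$, so it is invariant under permutations of the vertex groups. By (A13), $|E(f)-k/r|\leq e^{-cn}$, whence $\mathrm{var}(f)\geq1/(4r)$ for large $n$. Since $J(R)$ is a function of $V$,

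$$E\{\mathrm{var}(f\mid V)\}\leq\mathrm{pr}\{J(\Sigma)\neq J(R)\}\leq e^{-cn}.$$

Thus $\gamma\leq4re^{-cn}$, which proves (i) after decreasing $c$.

*Part* (ii). We reduce from the NP-complete problem of deciding whether a graph has a clique of a given size $k\geq3$. Attach pendant vertices until every original vertex has the maximum degree. Then add isolated vertices so that $r$ exceeds both $k$ and a sufficiently large constant. Neither operation changes the $k$-cliques.

Let $e(J)$ be the number of edges inside $J$, let $\deg(J)$ be the sum of the degrees of its vertices, and put $\theta=w(1/2)-w(1/4)\geq0$. Then

$$\psi(J)=|\mathcal E|\,w(1/2)-\theta\deg(J)-\{2w(1/4)-w(1/2)\}\,e(J),$$

and the coefficient in braces is at least $1/2$. Suppose that $J_0$ is a $k$-clique. It maximizes both $\deg(J)$ and $e(J)$ among sets of size $k$. Hence every such set $J$ that is not a clique satisfies

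$$\psi(J)\geq\psi(J_0)+1/2.\tag{A14}$$

Take $L_2=r^2$ and $L_1=r^{10}$, and let $n$ be the smallest power of two that is at least $p$. Then $Y$ has polynomial size and $\delta\leq2r^{-6}$.

Assume (A11). Both $R$ and $I_n-R$ are positive semidefinite, so (A12) implies $|e_u^{\mathrm T}Re_v|\leq\delta^{1/2}$ for $u\neq v$. For each edge column $y$, the quantity $y^{\mathrm T}Ry/n$ is therefore within $\delta^{1/2}$ of its value at $R_{J(R)}$. Concavity gives $w(t-s)\geq w(t)-4s$ for $t\in\{1/4,1/2\}$ and $0\leq s\leq t$. The vertex columns contribute at least $L_1(r-k)$ to $\Psi(R)$, by (A9). Hence (A11) yields

$$\psi\{J(R)\}\leq\psi(J_0)+4|\mathcal E|\delta^{1/2}+C_1k/L_2\leq\psi(J_0)+(3+C_1)/r.$$

For large $r$, (A14) forces $J(R)$ to be a clique.

By (A13), if a $k$-clique exists, the supposed algorithm produces one with probability at least $3/4-e^{-cn}>1/2$. Its output can be checked in polynomial time, so $\mathrm{NP}=\mathrm{RP}$. □

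*Proof of Proposition* 3. Put $s=\max(n,p)$, and let $S$ now be the diagonal matrix of the $q$ largest eigenvalues of $X^{\mathrm T}X$. Integrating the likelihood over $Z$ if $p\leq n$, and using (A3) otherwise, we have

$$L(x)=(2\pi)^{-np/2}\det(D)^{n/2}E\{\det(B)^{s/2}e^{-\mathrm{tr}(SB)/2}\},$$

where $B$ has density (A1) with $\alpha=q+\nu$. Its mean is $\theta I_q$, with $\theta=(q+\mu)/(q+\mu+k)\geq1/2$.

For $0\prec B_0\preceq I_q$, the map $B\mapsto B_0^{1/2}BB_0^{1/2}$ sends the domain into itself and has Jacobian $\det(B_0)^{(q+1)/2}$. Also

$$\det(I_q-B_0^{1/2}BB_0^{1/2})=\det(I_q-B^{1/2}B_0B^{1/2})\geq\det(I_q-B).$$

This change of variables, followed by Jensen's inequality, gives

$$\log E\{\det(B)^{s/2}e^{-\mathrm{tr}(SB)/2}\}\geq\frac m2\log\det B_0+\frac s2E(\log\det B)-\frac\theta2\mathrm{tr}(SB_0).$$

The trigamma function at $z>1/2$ is at most $1/(z-1/2)$. The product representation in (F4) therefore yields

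$$q\log\theta-E(\log\det B)\leq\sum_{i=1}^q\int_0^k\Big(\frac1{\mu+i-1+t}-\frac1{\mu+q+t}\Big)dt\leq\frac{kq^2}{\mu^2}.$$

Let $\Sigma'$ be diagonal with $\Sigma_0\preceq\Sigma'\preceq e^{1/n}\Sigma_0$. Put $\Omega'=\Lambda_0\Lambda_0^{\mathrm T}+\Sigma'$ and evaluate $L$ at $\Sigma=\theta\Sigma'$. Take $B_0$ to be the compression of $\Sigma'^{1/2}\Omega'^{-1}\Sigma'^{1/2}\preceq I_p$ to the $q$ leading eigenvectors of $X^{\mathrm T}X$. By interlacing, $\det B_0\geq\det(\Sigma'\Omega'^{-1})$. Using $sq=np$ and $m=n+p+\mu$, we obtain

$$\log L(x)\geq\log f_{\Omega'}(Y)-\frac{p+\mu}2\log\det(\Sigma'^{-1}\Omega')-\frac{npkq}{2\mu^2}.$$

Since $\Omega_0\preceq\Omega'\preceq e^{1/n}\Omega_0$, we have $f_{\Omega'}(Y)\geq e^{-p/2}f_{\Omega_0}(Y)$. Moreover, $\det(\Sigma'^{-1}\Omega')\leq\det(\Sigma_0^{-1}\Omega_0)$. As $\Sigma'$ varies, $x$ ranges over a cube of side $1/n$ on which its prior density is at least $\exp\{-C\sum_j(\sigma_{0j}^2+\sigma_{0j}^{-2})\}$. Integrating over this cube proves the result. □
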